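\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\fP}{\mathfrak P}
\newcommand{\eps}{\varepsilon}
\newcommand{\rfr}{\rho_{\rm fr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\title{Cancelling Random Effects: Minimax Rates for\\ Unbalanced Repeated Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

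\begin{document}
\maketitle
\begin{abstract}
This paper determines how far the weighted oracle inequality of Li (2026) can be improved when cluster sizes are unequal and the random effects have finite rank. The shapes and the distribution of the random effects are unknown, and responses may be binary, count, or Gaussian. For every sequence of cluster sizes, we prove an explicit minimax lower bound for estimating a H\"older marginal mean, and we attain it up to logarithmic factors with a ReLU network estimator. The minimax rate can be as small as the square of the rate that limits all linear estimators and all choices of weights in the oracle inequality, and it is never of smaller order than that square. For example, when the remaining units are measured once, about $\sqrt n$ densely measured units out of $n$ are necessary and sufficient for error $n^{-1}$. Linear estimators need order $n$ such units. We also obtain the minimax rate, up to logarithms and for all cluster sizes, under polynomial eigenvalue decay and a fourth-moment condition.
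\end{abstract}

\section{Introduction}

Studies with repeated outcomes often follow their units with very different intensity. A small part of a cohort may wear a monitor, for instance, while everyone else attends one or two visits. The large clusters resolve individual curves but represent few units. The small clusters represent the population but carry little information about shape. An estimator of the marginal mean has to combine the two.

The classical way to do so is to weight the units. \citet{caiyuan2011} found the transition between sparse and dense sampling, and \citet{zhangwang2016,zhangwang2018} compared and optimized weighting schemes for local smoothers. A second classical idea is to model the within-unit covariance, often through a few unknown principal components \citep{james2000}. For bounded cluster sizes, using the covariance improves the asymptotic variance of a smoother but leaves its rate unchanged \citep{wang2003}.

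Two recent lines of work are closest to ours. For neural networks, \citet{yan2025} obtained the rate $n^{-1}+(nm)^{-2\beta/(2\beta+d)}$, up to logarithms, with $n$ units of size $m$. \citet{li2026} extended it to generalized responses and proved an oracle inequality for arbitrary sizes $m_i$ and deterministic unit weights $q_i$. Its between-unit term, $\tau^2\sum_iq_i^2$, is the exact variance of the weighted random effect. The accompanying lower bound covers equal sizes. For linear estimators, \citet{kassi2025} and \citet{gupta2026} give risk bounds for unequal sizes with a similar between-unit term. The lower bound of \citet{gupta2026} involves the sizes through their arithmetic mean. These results do not say whether the between-unit term is necessary in a strongly unbalanced study with structured random effects, such as the rank-one effects used in the simulations of \citet{li2026}.

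We show that it is not necessary, and we identify what replaces it. To see the mechanism, suppose that the random effect has rank one, that $J$ curves are observed completely, and that the other units are measured once. Averaging the complete curves gives squared error of order $1/J$. However, if two of these curves differ, the line through them contains the marginal mean, and the other units only have to determine one scalar. If all $J$ curves coincide, the remaining uncertainty comes from unit types of probability about $1/J$. This suggests squared error $1/J^2$.

Our main result gives the minimax rate, up to logarithms, for every fixed rank and all cluster sizes. Besides the term $J^{-2}$, it contains two terms that describe whether clusters of intermediate size can reveal a rare unit type and estimate its curve. A second result treats infinite-rank effects with decaying eigenvalues. In both cases, no linear estimator benefits from the structure. The upper bounds come from fitting with a list of weight vectors, one of which nearly cancels the random effects, and then using the fits as a smaller candidate class for fresh units.

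Several ingredients are borrowed. The separation of measurement variation from unit variation follows \citet{li2026}. The truncated min--max fit is in the style of \citet{audibert2011} and \citet{catoni2012}. That convex combinations of a sample can approximate its mean faster than the sample average is known in kernel quadrature \citep{hayakawa2022,hayakawa2026}. Here the curves are latent and their mean is unknown. The weights must therefore come from a short list fixed in advance, and they must control measurement noise across clusters of different sizes.

Section~\ref{sec:model} specifies the model and the rates, and Section~\ref{sec:estimator} constructs the estimator. Section~\ref{sec:bounds} states the upper and lower bounds. Section~\ref{sec:two} evaluates them for designs with two cluster sizes. All proofs appear in the appendix.

\paragraph{Notation.}
For functions, $\norm\cdot$ and $\ip\cdot\cdot$ refer to $L_2(P_X)$; for vectors they are Euclidean. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed parameters of the model class. In particular, they do not depend on $n$ or on the cluster sizes. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$.

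\section{Model and random-effect classes}\label{sec:model}
\subsection{Observations and marginal target}
We work in the setting of the lower bound in \citet[Section 4.4]{li2026}. There are $n\geq2$ units, labelled so that their deterministic sizes satisfy
\[
 m_1\geq m_2\geq\cdots\geq m_n\geq1.
\]
Unit $i$ has a latent mean function $M_i$ on $[0,1]^d$. The $M_i$ are independent copies of a jointly measurable random function $M$. Conditional on them, all pairs $(X_{ij},Y_{ij})$, $j\leq m_i$, are independent. The covariate $X_{ij}$ has the uniform law $P_X$, and $Y_{ij}$ is Bernoulli, Poisson, or unit-variance Gaussian with mean $M_i(X_{ij})$.

Fix one of these families, with cumulant $b(t)=\log(1+e^t)$, $e^t$, or $t^2/2$, and put $\mu_c=b'(0)$. The function $M$ takes values in a fixed compact interval $\cI\subset b'(\RR)$ whose interior contains $\mu_c$. The target is
\[
 \mu_0=\E M=b'(f_0),\qquad f_0\in\mathcal H_d^\beta(R),\qquad\norm{f_0}_\infty\leq F,
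\]
where $\mathcal H_d^\beta(R)$ is the H\"older ball of smoothness $\beta>0$ and radius $R$. The random effects $U_i=M_i-\mu_0$ are bounded by $C_U$, the length of $\cI$. No smoothness is required of them.

For $\norm f_\infty\leq F$, let $\cR(f)=\int\{b(f)-b(f_0)-\mu_0(f-f_0)\}\,dP_X$ be the excess risk. Since $b''$ is positive and continuous, Taylor's formula gives
\begin{equation}\label{eq:curv}
 \cR(f)\asymp\norm{f-f_0}^2\asymp\norm{b'(f)-\mu_0}^2.
\end{equation}

\subsection{Covariance classes}
Let $\Sigma$ be the covariance operator of $U=M-\mu_0$, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ and trace $\tau^2$. For a fixed integer $k\geq1$, the class $\fP_k$ consists of all models above with $\operatorname{rank}\Sigma\leq k$.

For fixed $a>0$, $\Lambda>0$, and $\kappa\geq4$, the class $\fP^{(a)}$ consists of the models satisfying
\begin{equation}\label{eq:decay}
 \sum_{u>r}\lambda_u\leq\Lambda(1+r)^{-a}\quad(r=0,1,\ldots),\qquad
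 \E\ip Uv^4\leq\kappa\{\E\ip Uv^2\}^2\quad(v\in L_2(P_X)).
\end{equation}
Fourth-moment conditions of this type are common in functional data analysis; see \citet{gupta2026}. The eigenfunctions are unknown in both classes.

Finally, $\fP_\pm$ consists of the models in which $U=\pm u$ with equal probabilities, for a deterministic function $u$ with $\norm u^2\leq\Lambda$. It is contained in every $\fP_k$ and every $\fP^{(a)}$.

\subsection{Rate quantities}
Put $\gamma=d/\beta$ and $\phi(t)=t^{-2\beta/(2\beta+d)}$. Thus $\phi(t)\leq\eps^2$ exactly when $t\geq\eps^{-2-\gamma}$. Let
\[
 N_{\ell,j}=m_\ell+\cdots+m_j,\qquad N_\ell=N_{\ell,n},
\]
so that $N_\ell$ counts the measurements left after deleting the $\ell-1$ largest units. Define
\begin{equation}\label{eq:rfr}
 \rfr=\frac1n+\max_{1\leq\ell\leq n}\min\left\{\phi(N_\ell),\ \frac1{\ell^2},\
 \min_{\ell\leq j\leq n}\left[\frac1{\ell^2m_j}+\phi(\ell N_{\ell,j})\right]\right\}
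\end{equation}
and, for $a\geq0$,
\begin{equation}\label{eq:ra}
 \rho_a=\frac1n+\max_{1\leq\ell\leq n}\min\left\{\phi(N_\ell),\ \frac1{\ell\nu_\ell^a}\right\},
 \qquad \nu_\ell=\ell\wedge\left(1+\frac{N_\ell}\ell\right)^{1/(1+a)}.
\end{equation}
The case $\rho_0=n^{-1}+\max_\ell\min\{\phi(N_\ell),\ell^{-1}\}$ will serve as the benchmark. When $m_i=m$ for all $i$, each of these quantities has order $n^{-1}+\phi(nm)$.

\section{Network estimator}\label{sec:estimator}
\subsection{The candidate class}
For $n^{-1/2}\leq\eps\leq1$, there is a finite set $\cG_0$ of sparse ReLU networks, clipped to $[-F,F]$, such that
\begin{equation}\label{eq:net}
 \sup_{f_0}\min_{f\in\cG_0}\norm{f-f_0}_\infty\leq C\eps,\qquad
 \log|\cG_0|\leq C\eps^{-\gamma}(\log n)^3.
\end{equation}
This follows from \citet[Theorem 5 and Lemma 5]{schmidthieber2020}. It is also the uniform net in the proof of \citet[Corollary 4.4]{li2026}, with $N\asymp\eps^{-2-\gamma}$.

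\subsection{Weighted fits}
For $q\in\RR^n$, write
\[
 \overline U_q=\sum_iq_iU_i,\qquad V_q=\sum_iq_i^2/m_i.
\]
A weight vector is a nonnegative $q$ with sum one. Let $\Psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$ be the truncation function of \citet{catoni2012}. For a weight vector $q$ and a tuning constant $\eta>0$, set
\begin{align*}
 G_{ij}(f,g)&=b\{f(X_{ij})\}-b\{g(X_{ij})\}-Y_{ij}(f-g)(X_{ij}),\\
 \widehat\Delta_q(f,g)&=\frac{V_q}\eta\sum_{i,j}\Psi\left(\frac{\eta q_i}{V_qm_i}G_{ij}(f,g)\right).
\end{align*}
For a finite class $\cG$, let $\widehat f_q(\cG)$ minimize $\max_{g\in\cG}\widehat\Delta_q(f,g)$ over $f\in\cG$, with ties broken in a fixed order. If $\Psi$ were the identity, this would be weighted empirical risk minimization.

\subsection{Successive lists}
Let $\cQ_1,\ldots,\cQ_T$ be deterministic, nonempty, finite lists of weight vectors, with $|\cQ_T|=1$. Different lists are supported on disjoint sets of units. Define
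\begin{equation}\label{eq:rounds}
 \cG_t=\{\widehat f_q(\cG_{t-1}):q\in\cQ_t\},\qquad t=1,\ldots,T.
\end{equation}
The set $\cG_T$ contains a single network $\widehat f$, and the estimator is $\widehat\mu=b'(\widehat f)$.

\section{Estimation bounds}\label{sec:bounds}
\subsection{Oracle inequality}
\begin{theorem}[Oracle inequality for lists of weights]\label{thm:oracle}
Put $H_0=\log|\cG_0|$ and $H_t=\log|\cQ_t|$ for $t\geq1$. There is a constant $c_*>0$ such that, with $\eta=c_*/T$,
\begin{equation}\label{eq:oracle}
 \E\norm{\widehat\mu-\mu_0}^2\leq C\min_{f\in\cG_0}\norm{f-f_0}^2
 +CT\sum_{t=1}^T\left\{\E\min_{q\in\cQ_t}\norm{\overline U_q}^2+H_{t-1}\max_{q\in\cQ_t}V_q\right\}.
\end{equation}
\end{theorem}

For $T=1$, the between-unit term is $\tau^2\sum_iq_i^2$, as in \citet[Theorem 4.1]{li2026}. For longer lists, the minimum over weights lies inside the expectation, so the realized random effects can cancel. The price is the list entropy $H_t$, which is paid in the next round.

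\subsection{ReLU rates}
\begin{theorem}[Upper bounds]\label{thm:upper}
For all $n\geq2$ and all cluster sizes, there are network estimators $\widehat\mu_k$ and $\widehat\mu^{(a)}$ with
\[
 \sup_{\fP_k}\E\norm{\widehat\mu_k-\mu_0}^2\leq C\rfr(\log n)^{12},\qquad
 \sup_{\fP^{(a)}}\E\norm{\widehat\mu^{(a)}-\mu_0}^2\leq C\rho_a(\log n)^{12+2a}.
\]
\end{theorem}

The proof uses the function class only through \eqref{eq:net} and does not use uniformity of $P_X$. The theorem therefore holds for any covariate law. It also holds for the compositional classes of \citet[Section 4.3]{li2026}, with $\gamma=\max_ut_u/\beta_u^*$ and $\phi(t)=t^{-2/(2+\gamma)}$. The estimators depend on the class constants and involve exhaustive search, so we make no computational claim. The powers of $\log n$ have not been optimized.

\subsection{Lower bounds}
\begin{theorem}[Minimax lower bounds]\label{thm:lower}
For each response family, all $n\geq2$, and all cluster sizes,
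\[
 \inf_{\widetilde\mu}\sup_{\fP_1}\E\norm{\widetilde\mu-\mu_0}^2\geq c\rfr,\qquad
 \inf_{\widetilde\mu}\sup_{\fP^{(a)}}\E\norm{\widetilde\mu-\mu_0}^2\geq c\rho_a,
\]
where $\widetilde\mu$ ranges over all estimators. Hence, up to logarithms, $\rfr$ is the minimax rate over $\fP_k$ for every fixed $k$, and $\rho_a$ is the minimax rate over $\fP^{(a)}$.
\end{theorem}

The construction for $\fP_1$ explains \eqref{eq:rfr}. A perturbation of the mean of size $\eps$ is carried entirely by a unit type of probability about $1/\ell$, which the $\ell-1$ largest units are likely to miss. The curve of this type has amplitude about $\ell\eps$, so boundedness requires $\eps^2$ to be at most of order $\ell^{-2}$. A unit with $m_j\leq(\ell\eps)^{-2}$ cannot reveal its type, and it carries about as much information as $m_j$ independent measurements. A larger unit can be up to $\ell$ times as informative. This produces the last term in \eqref{eq:rfr}.

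Call an estimator linear if it equals $A_0+\sum_{i,j}Y_{ij}A_{ij}$, where the functions $A_0,A_{ij}\in L_2(P_X)$ may depend on all covariates. Examples are weighted kernel, spline, and series smoothers, and generalized least squares with any prespecified working covariance.

\begin{proposition}[Linear estimators and fixed weights]\label{prop:linear}
Every linear estimator has maximal risk at least $c\rho_0$ over $\fP_\pm$. For every deterministic choice of weights and function class, the supremum over $\fP_\pm$ of the risk bound in \citet[Theorem 4.1]{li2026} is also at least $c\rho_0$. Moreover,
\begin{equation}\label{eq:square}
 \rho_0^2/2\leq\rfr\leq\rho_0.
\end{equation}
\end{proposition}

Thus finite rank can at most square the benchmark rate. The next section shows that this limit is reached.

\section{Designs with two cluster sizes}\label{sec:two}
\begin{corollary}[Dense and sparse units]\label{cor:two}
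Let $n\geq4$ and $1\leq J\leq n/2$. Suppose that $m_J\geq n^{1+\gamma/2}$ and $m_{J+1}=\cdots=m_n=m$. Then
\begin{align*}
 \rho_0&\asymp n^{-1}+\min\{\phi(nm),\ J^{-1}\},\\
 \rfr&\asymp n^{-1}+\min\{\phi(nm),\ J^{-2},\ (J^2m)^{-1}+\phi(Jnm)\},\\
 \rho_a&\asymp n^{-1}+\min\{\phi(nm),\ J^{-1-a}+J^{-1/(1+a)}(nm)^{-a/(1+a)}\}.
\end{align*}
\end{corollary}

For $m=1$, the finite-rank rate is $n^{-1}+\min\{\phi(n),J^{-2}\}$. It reaches $n^{-1}$ at $J\asymp\sqrt n$, whereas $\rho_0$ does so only at $J\asymp n$. If $d\geq2\beta$ and $J\asymp\sqrt n$, then $\rho_0\asymp n^{-1/2}$ and $\rfr\asymp\rho_0^2$.

All terms in \eqref{eq:rfr} are needed. Table~\ref{tab:phases} gives a family of designs in which each of them determines the rate in turn, while the benchmark stays fixed.

\begin{table}[h]\centering
\caption{Exponent $e$ in the rate $n^{-e}$ when $d=2\beta$, $m\asymp n^{1/3}$, and $J\asymp n^\theta$.}\label{tab:phases}
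\begin{tabular}{lccccc}
\toprule
Range of $\theta$&$[0,\frac16]$&$[\frac16,\frac29]$&$[\frac29,\frac49]$&$[\frac49,\frac12]$&$[\frac12,\frac23]$\\
\midrule
Active term&$\phi(nm)$&$(J^2m)^{-1}$&$\phi(Jnm)$&$J^{-2}$&$n^{-1}$\\
Finite rank, $\rfr$&$2/3$&$1/3+2\theta$&$2/3+\theta/2$&$2\theta$&$1$\\
Benchmark, $\rho_0$&$2/3$&$2/3$&$2/3$&$2/3$&$2/3$\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section*{Appendix}
\section{Proof of the oracle inequality}
Fix a round $t$ and a vector $q\in\cQ_t$. Let $\E'$ denote expectation conditional on all $M_i$ and on the records used in earlier rounds. Under this conditioning, $\cG=\cG_{t-1}$ is fixed and the measurements used in round $t$ are independent. Let $g$ minimize $\cR$ over $\cG$. For $f\in\cG$ and every unit with $q_i>0$,
\[
 \E'G_{ij}(g,f)=\cR(g)-\cR(f)-\ip{U_i}{g-f},\qquad \E'G_{ij}(g,f)^2\leq2C_0\norm{g-f}^2.
\]
The second bound holds for a constant $C_0$ because $b$ is Lipschitz on $[-F,F]$ and $\E(Y_{ij}^2\mid X_{ij},M_i)$ is bounded. Define
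\[
 \Xi=\max_{f\in\cG}\left\{\widehat\Delta_q(g,f)-\cR(g)+\cR(f)+\ip{\overline U_q}{g-f}-C_0\eta\norm{g-f}^2\right\}\geq0.
\]
We have $e^{\Psi(z)}\leq1+z+z^2/2$ for all real $z$, and $\sum_{i,j}(q_i/m_i)^2=V_q$. By independence, $\E'\exp(\eta\Xi/V_q)\leq|\cG|$. Jensen's inequality then gives $\E'\Xi\leq V_qH_{t-1}/\eta$.

Put $\Xi'=\Xi+\norm{\overline U_q}^2/\eta$. By \eqref{eq:curv}, $\norm{g-f}^2\leq C\{\cR(g)+\cR(f)\}$. Young's inequality therefore yields a constant $C_1$ such that
\begin{equation}\label{eq:onesided}
 \widehat\Delta_q(g,f)\leq(1+C_1\eta)\cR(g)-(1-C_1\eta)\cR(f)+\Xi',\qquad f\in\cG.
\end{equation}
Take $c_*=1/(2C_1)$ and write $\widehat f_q=\widehat f_q(\cG)$. Antisymmetry of $\widehat\Delta_q$, the definition of the fit, and \eqref{eq:onesided} give
\[
 -\widehat\Delta_q(g,\widehat f_q)\leq\max_f\widehat\Delta_q(\widehat f_q,f)
 \leq\max_f\widehat\Delta_q(g,f)\leq2C_1\eta\cR(g)+\Xi'.
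\]
Adding \eqref{eq:onesided} at $f=\widehat f_q$, we obtain $(1-C_1\eta)\cR(\widehat f_q)\leq(1+3C_1\eta)\cR(g)+2\Xi'$. Hence
\[
 \E'\min_{f\in\cG_t}\cR(f)\leq\E'\cR(\widehat f_q)
 \leq\left(1+\frac4T\right)\min_{f\in\cG_{t-1}}\cR(f)+\frac4\eta\left\{\norm{\overline U_q}^2+V_qH_{t-1}\right\}.
\]
This holds for every $q\in\cQ_t$, so we may minimize the right side over $q$ before taking the outer expectation. Iterating over $t$, with $(1+4/T)^T\leq e^4$, and applying \eqref{eq:curv} proves Theorem~\ref{thm:oracle}. \qed

\section{Weight lists and upper bounds}
\subsection{Reduction to a list construction}
Let $L=\lceil A\log n\rceil$ for a sufficiently large constant $A$, and put $D=L^2$ and $B=\lceil288\kappa\rceil$. For $\fP_k$, set $\eps^2=\rfr$ and assume $\eps<1/D$. For $\fP^{(a)}$, set $\eps^2=\rho_a$ and assume $2^{1+2a}\eps^2\leq(BD)^{-1-a}$. If the relevant assumption fails, the zero network already satisfies Theorem~\ref{thm:upper}. In both cases, $1/n\leq\eps^2\leq1/D$.

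Split the unit indices into their residue classes modulo $D$. Group these classes into $L$ folds of $L$ classes each. Every residue class contains at least $\lfloor j/D\rfloor$ indices not exceeding $j$, and each such unit has at least $m_j$ measurements. Since $\sum_{i\leq n}1/i\leq L$, we also have
\begin{equation}\label{eq:harmonic}
 \max_{\ell\leq i\leq j}im_i\geq N_{\ell,j}/L.
\end{equation}

\begin{lemma}[Short cancelling lists]\label{lem:lists}
For each fold and each integer $1\leq s\leq\eps^{-\gamma}$, there is a deterministic list $\cQ(s)$ supported on that fold such that, throughout the model class,
\begin{equation}\label{eq:lists}
 \log|\cQ(s)|\leq CL^2s,\qquad\max_{q\in\cQ(s)}V_q\leq\frac{CL^7\eps^2}s,\qquad
 \E\min_{q\in\cQ(s)}\norm{\overline U_q}^2\leq CL^{C_2}\eps^2.
\end{equation}
Here $C_2=4$ for $\fP_k$ and $C_2=2+2a$ for $\fP^{(a)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
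Take $\cG_0$ from \eqref{eq:net} and $T=2+\lfloor\log_2\eps^{-\gamma}\rfloor\leq L$. For $t<T$, let $\cQ_t$ be the list $\cQ(s_t)$ on fold $t$, with $s_t=2^{T-1-t}$. Then $H_{t-1}\leq CL^3s_t$, so the $t$th summand in \eqref{eq:oracle} is at most $C(L^{C_2}+L^{10})\eps^2$.

In round $T$, use equal weights on one residue class of fold $T$. Both $V_q$ and $\E\norm{\overline U_q}^2$ are at most $CD/n$, and $H_{T-1}\leq CL^2$. The last summand is thus at most $CL^4\eps^2$. The total risk is at most $CL^2(L^{C_2}+L^{10})\eps^2$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lists} for finite rank}
We use two probability inequalities. If $\xi_i$ are independent, nonnegative, and have means at most one, then $\PP(\sum\xi_i<\E\sum\xi_i+1)\geq1/13$ \citep[Theorem 1]{feige2006}. A binomial variable with integer mean $r$ is at least $r$ with probability at least $1/2$ \citep{kaas1980}.

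\paragraph{Step 1: available units.}
Put $N_*=\eps^{-2-\gamma}/L$. If $\ell<1/\eps$, then $\ell\leq n$ and $\ell^{-2}>\eps^2$. One of the other two entries of the $\ell$th minimum in \eqref{eq:rfr} is therefore at most $\eps^2$. By \eqref{eq:harmonic} and monotonicity of the sizes, some $j\geq\ell$ satisfies
\[
 \text{(i)}\quad jm_j\geq N_*,\qquad\text{or}\qquad
 \text{(ii)}\quad m_j\geq(\ell\eps)^{-2}\ \text{ and }\ \ell jm_j\geq N_*.
\]
Let $j_0$ be the largest index with $j_0m_{j_0}\geq N_*/D$. The case $\ell=D$ shows that $j_0$ exists and that $j_0\geq D$. For $\ell>j_0$, alternative (i) is impossible.

Put $p_u=2^u\lfloor j_0/D\rfloor$ for $u\geq0$. Let $\bar u\geq0$ be the smallest integer with $Dp_{\bar u+1}\geq1/\eps$. Then $\bar u\leq L$ and $1/p_{\bar u}\leq2D\eps$. For $1\leq u\leq\bar u$ we have $j_0<Dp_u<1/\eps$, so (ii) holds with $\ell=Dp_u$ and some index $j_u\geq Dp_u$. Set
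\[
 r_u=s\wedge\lfloor j_u/(Dp_u)\rfloor\geq1.
\]
In each residue class of the fold, call the first $p_0$ units its base block and the first $r_up_u$ units its level-$u$ pool. These units have sizes at least $m_{j_0}$ and $m_{j_u}$, respectively.

\paragraph{Step 2: the list.}
A pattern is a vector of the form
\[
 w=\frac1{p_0}\mathbf 1_{S_0}+\sum_{u=1}^{\bar u}\frac3{p_ur_u}\mathbf 1_{S_u},
\]
where $S_0$ is a base block, and each $S_u$ is either empty or a set of $r_u$ units from a level-$u$ pool. The sets may overlap. The entries of a pattern sum to a number in $[1,4]$. To form $\cQ(s)$, take all convex combinations of $k+1$ patterns with coefficients in $n^{-1}\mathbb Z$, and divide each combination by its sum. There are at most $L(1+n^s)^L$ patterns, which gives the first bound in \eqref{eq:lists}.

The values of $V$ at the separate summands of $w$ are at most
\[
 \frac1{p_0m_{j_0}}\leq\frac{2D^2}{N_*},\qquad
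 \frac9{p_u^2r_um_{j_u}}\leq\frac9{p_u^2m_{j_u}s}+\frac{18D}{p_uj_um_{j_u}}
 \leq\frac{9D^2\eps^2}s+\frac{18D^2}{N_*}.
\]
Each is at most $27L^5\eps^2/s$, because $s\leq\eps^{-\gamma}$. The map $w\mapsto V_w^{1/2}$ is a norm, a pattern has at most $L+1$ summands, and normalization does not increase $V$. The second bound in \eqref{eq:lists} follows.

\paragraph{Step 3: one direction.}
The $U_i$ lie almost surely in the range $E$ of $\Sigma$, which has dimension at most $k$. We may assume $E\ne\{0\}$. Fix a unit vector $v\in E$ and put $z_i=\ip{U_i}v$. These variables are independent, centered, and bounded by $C_U$. Define
\[
 Q(y)=\sup\{z\geq0:\PP((z_1)_+\geq z)\geq y\},\qquad I=\int_0^{1/p_0}Q(y)\,dy.
\]
The function $Q$ is the nonincreasing rearrangement of $(z_1)_+$. Splitting the integral at the points $1/p_u$ gives
\begin{equation}\label{eq:tailint}
 I\leq\sum_{u=1}^{\bar u}\frac{Q(1/p_u)}{p_u}+2C_UD\eps.
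\end{equation}

We claim that the average of $z_i$ over a given base block is at least $-3I$ with probability at least $1/13$. If $I=0$, then $z_i=0$ almost surely and the claim is clear. Otherwise put $t=p_0I$. Since $t\geq Q(1/p_0)$, we have $\E(z_i-t)_+\leq I$, and hence $\E(t-z_i)_+\leq t+I\leq2t$. Apply Feige's inequality to $(t-z_i)_+/(2t)$. With probability at least $1/13$,
\[
 \sum_{i\in S_0}(t-z_i)\leq\sum_{i\in S_0}(t-z_i)_+<p_0(t+I)+2t,
\]
which proves the claim.

If $Q(1/p_u)>0$, then $\PP\{z_i\geq Q(1/p_u)\}\geq1/p_u$. A given level-$u$ pool therefore contains $r_u$ units with $z_i\geq Q(1/p_u)$ with probability at least $1/2$. Use these units as $S_u$. If $Q(1/p_u)=0$, take $S_u$ empty.

The $L$ residue classes of the fold are independent. A union bound over the levels shows that, outside an event of probability $(L+1)(12/13)^L$, some pattern satisfies
\begin{equation}\label{eq:direction}
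 \ip{\overline U_w}v\geq-3I+3\sum_{u=1}^{\bar u}\frac{Q(1/p_u)}{p_u}\geq-6C_UD\eps.
\end{equation}
The last inequality is \eqref{eq:tailint}.

\paragraph{Step 4: all directions.}
Apply \eqref{eq:direction} on a $1/n$-net of the unit sphere of $E$ with at most $(3n)^k$ points. For large $A$, the total failure probability is at most $1/n$. Since $\norm{\overline U_w}\leq4C_U$, on the complementary event
\[
 \max_w\ip{\overline U_w}v\geq-6C_UD\eps-4C_U/n\qquad\text{for every unit vector }v\in E.
\]
Let $y$ be the point of smallest norm in the convex hull of the $\overline U_w$. If $y\ne0$, the left side equals $-\norm y$ at $v=-y/\norm y$. Thus $\norm y\leq CD\eps$. By Carath\'eodory's theorem, $y$ is a convex combination of $k+1$ of the $\overline U_w$. Rounding the coefficients to multiples of $1/n$ with sum one changes it by at most $4C_U(k+1)/n$. Normalization does not increase its norm. On the failure event we use $\norm{\overline U_q}\leq C_U$. Since $1/n\leq\eps^2$, the third bound in \eqref{eq:lists} follows. \qed

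\subsection{Proof of Lemma~\ref{lem:lists} under eigenvalue decay}
\paragraph{Step 1: available units.}
The function $g(\ell)=\ell^{-1}(s\wedge\ell)^{-a}$ is decreasing, with $g(1)=1$ and $g(n)\leq\eps^2$. Let $\ell<n$ be the last index with $g(\ell)>2^a\eps^2$. Then $g(\ell)\leq2^{1+a}g(\ell+1)\leq2^{1+2a}\eps^2$.

We claim that $N_\ell\geq s\eps^{-2}$. This is immediate if $\phi(N_\ell)\leq\eps^2$. Otherwise \eqref{eq:ra} gives $\ell\nu_\ell^a\geq\eps^{-2}$, so that $\nu_\ell>2(s\wedge\ell)$. As $\nu_\ell\leq\ell$, this means $\nu_\ell>2s$, and therefore
\[
 N_\ell\geq\ell(\nu_\ell^{1+a}-1)\geq\ell\nu_\ell^{1+a}/2\geq s\eps^{-2}.
\]
By \eqref{eq:harmonic}, some $j\geq\ell$ satisfies $jm_j\geq s/(L\eps^2)$. It also satisfies $j^{-1-a}\leq g(j)\leq2^{1+2a}\eps^2$, and hence $j\geq BD$.

\paragraph{Step 2: the list.}
Put $r=s\wedge\lfloor j/(BD)\rfloor$ and $p=\lfloor j/(BDr)\rfloor$. Then
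\begin{equation}\label{eq:rp}
 r\geq\frac{s\wedge j}{2BD},\qquad rp\geq\frac j{2BD}.
\end{equation}
In each residue class of the fold, divide the first $Brp$ units into $Br$ blocks of size $p$. A member of $\cQ(s)$ is obtained by choosing one class and numbers $w_t\in[1,3]\cap n^{-1}\mathbb Z$, giving weight $w_t/(Brp)$ to every unit of block $t$, and normalizing. Thus $|\cQ(s)|\leq L(2n+1)^{Bs}$ and $V_q\leq9/(Brpm_j)\leq18L^3\eps^2/s$.

\paragraph{Step 3: cancellation.}
The argument is a version of the small-ball method \citep{mendelson2015}. Fix a class, and let $W_1,\ldots,W_{Br}$ be the block averages of the $U_i$. They are independent and centered, with covariance $\Gamma=\Sigma/p$. They inherit the fourth-moment bound in \eqref{eq:decay}, because $\kappa\geq3$. H\"older's inequality gives $\E|\ip{W_t}v|\geq\kappa^{-1/2}\sigma_v$, where $\sigma_v^2=\ip v{\Gamma v}$.

Put $\lambda=\Lambda r^{-1-a}/p$. By \eqref{eq:decay}, $\tr\{\Gamma(\Gamma+\lambda)^{-1}\}\leq2r$. By \eqref{eq:rp}, $\lambda\leq CD^{1+a}g(j)\leq CL^{2+2a}\eps^2$. The function $\varphi(z)=\min_{w\in[1,3]}wz=2z-|z|$ is $3$-Lipschitz and positively homogeneous. Define
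\[
 \Omega=\sup_{\sigma_v^2+\lambda\norm v^2\leq1}\frac1{Br}\sum_t\{\varphi(\ip{W_t}v)-\E\varphi(\ip{W_t}v)\}\geq0.
\]
Symmetrization, the contraction inequality, and Cauchy--Schwarz give
\[
 \E\Omega\leq6\left[\frac{\tr\{\Gamma(\Gamma+\lambda)^{-1}\}}{Br}\right]^{1/2}\leq\frac1{2\sqrt\kappa}.
\]
With probability at least $1/2$, we therefore have $\Omega\leq\kappa^{-1/2}$. On this event, every unit vector $v$ satisfies
\[
 \min_{w\in[1,3]^{Br}}\Big\langle\frac1{Br}\sum_tw_tW_t,v\Big\rangle
 =\frac1{Br}\sum_t\varphi(\ip{W_t}v)
 \leq\frac{(\sigma_v^2+\lambda)^{1/2}-\sigma_v}{\sqrt\kappa}\leq\sqrt\lambda.
\]
Let $y$ have smallest norm among the vectors $(Br)^{-1}\sum_tw_tW_t$. If $y\neq0$, the left side equals $\norm y$ at $v=y/\norm y$. Hence $\norm y^2\leq\lambda$. Rounding the $w_t$ costs at most $C_U/n$ in norm. The probability that all $L$ classes fail is at most $2^{-L}\leq1/n$. This proves the third bound in \eqref{eq:lists}. \qed

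\section{Minimax lower bounds}
\subsection{Bumps and testing inequalities}
Fix a nonzero $\psi\in C_c^\infty((1/4,3/4)^d)$ with $0\leq\psi\leq1$. For an integer $K\geq1$, divide $[0,1]^d$ into $h=K^d$ equal cubes, and let $\psi_u$ be the rescaled copy of $\psi$ on cube $u$. Thus $\norm{\psi_u}^2=\norm\psi^2/h$. Put
\[
 \mu_\omega=\mu_c+\delta\sum_{u=1}^h\omega_u\psi_u,\qquad\omega\in\{0,1\}^h.
\]
For small $\delta$, the function $(b')^{-1}(\mu_c+\delta\psi)$ has the same support as $\psi$, and its derivatives of orders $0,\ldots,\lceil\beta\rceil$ are $O(\delta)$. By scaling, $(b')^{-1}(\mu_\omega)$ is an admissible $f_0$ whenever $\delta K^\beta=\delta h^{1/\gamma}$ is sufficiently small.

In each construction below, $h\leq C\eps^{-\gamma}$ and $\delta\leq\alpha\eps$, where $\alpha\in(0,1)$ is a small constant chosen last. All $\mu_\omega$ are then admissible. Constants $C$ do not depend on $\alpha$.

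Let $P_\omega$ be any laws for the data, indexed by the targets $\mu_\omega$. Every estimator has maximal risk at least $c\delta^2$ under either of the following conditions \citep[Chapter 2]{tsybakov2009}.
\begin{itemize}
\item[(F)] We have $h\geq64$, and $\KL(P_\omega,P_*)\leq h/40$ for some law $P_*$ and all $\omega$. This is Fano's inequality on a Varshamov--Gilbert subset.
\item[(A)] We have $\TV(P_\omega,P_{\omega'})\leq1/2$ whenever $\omega,\omega'$ differ in one coordinate. This is Assouad's lemma.
\end{itemize}

We record three further facts. First, consider one pair $(X,Y)$ under two $\cI$-valued mean functions $g,g'$. Both the Kullback--Leibler and the $\chi^2$ divergence are at most $C\norm{g-g'}^2$. Indeed, the conditional $\chi^2$ divergences in the three families are $(g-g')^2/\{g'(1-g')\}$, $e^{(g-g')^2/g'}-1$, and $e^{(g-g')^2}-1$.

Second, the density $p_*(t)=\frac{15}{16}(1-t^2)_+^2$ is symmetric, has kurtosis $7/3$, and has a compactly supported Lipschitz square root. The squared Hellinger distance between $p_*^{\otimes r}$ and its translate by $y$ is therefore at most $C\norm y^2$, uniformly in $r$.

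Third, an operator of rank at most $r$ and trace at most $\Lambda r^{-a}$ satisfies the eigenvalue condition in \eqref{eq:decay}.

\subsection{Rare-type submodel}\label{app:rare}
Fix $\ell\leq n$, and let $\eps^2$ be the $\ell$th minimum in \eqref{eq:rfr}. Take $K=\lceil64\eps^{-1/\beta}\rceil$, $\delta=\alpha\eps$, and $\pi=1/(2\ell)$. Let
\[
 M_i=\mu_c+\xi_i(\mu_\omega-\mu_c)/\pi,\qquad\xi_i\sim{\rm Bernoulli}(\pi).
\]
The marginal mean is $\mu_\omega$, the rank is at most one, and $|M_i-\mu_c|\leq2\alpha\ell\eps\leq2\alpha$. These models belong to $\fP_1$.

Let $P_0$ and $P_1$ be the laws of one measurement given $\xi_i=0$ and $\xi_i=1$. Both divergences of $P_1$ from $P_0$ are at most $y=C\alpha^2\ell^2\eps^2$. A record of size $m$ has law $(1-\pi)P_0^{\otimes m}+\pi P_1^{\otimes m}$. By convexity and by $\KL\leq\chi^2$, its Kullback--Leibler divergence from $P_0^{\otimes m}$ is at most
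\begin{equation}\label{eq:mixture}
 \min\{\pi my,\ \pi^2(e^{my}-1)\}\leq
 \begin{cases}C\alpha^2\eps^2m,&m\ell^2\eps^2\leq2,\\ C\alpha^2\eps^2\ell m,&m\ell^2\eps^2>2.\end{cases}
\end{equation}

Since $\eps^2\leq\phi(N_\ell)$, we have $N_\ell\leq\eps^{-2-\gamma}$. Suppose that some index $j\geq\ell$ has $m_j\ell^2\eps^2>2$, and take the last such index. Then $1/(\ell^2m_j)<\eps^2/2$, so the definition of $\eps$ forces $\phi(\ell N_{\ell,j})\geq\eps^2/2$. Thus $\ell N_{\ell,j}\leq C\eps^{-2-\gamma}$. Whether or not such an index exists, the sum of \eqref{eq:mixture} over the units $i\geq\ell$ is at most $C\alpha^2\eps^{-\gamma}\leq h/40$.

The event $\xi_1=\cdots=\xi_{\ell-1}=0$ has probability at least $1/2$ under every $\omega$. Given this event, the first $\ell-1$ records consist of independent draws from $P_0$, and the other records keep their laws. The conditional data laws therefore satisfy (F), with $P_*=P_0^{\otimes N_1}$. The minimax risk over $\fP_1$ is at least $c\eps^2$.

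\subsection{Independent-bump submodel}\label{app:bump}
Let $1\leq\ell\leq n+1$ and $0<\eps^2\leq\min\{\phi(N_\ell),1/\ell\}$, where $N_{n+1}=0$ and $\phi(0)=\infty$. Take $K=\lceil(1+N_\ell\eps^2)^{1/d}\rceil$ and $\delta=\alpha^2\eps$. Then
\[
 N_\ell\eps^2\leq h\leq2^d(1+N_\ell\eps^2)\leq2^{d+1}\eps^{-\gamma}.
\]
With independent $\zeta_{iu}\sim p_*$, let
\[
 M_i=\mu_\omega+\alpha\sqrt\ell\,\eps\sum_u\zeta_{iu}\psi_u.
\]
The random effect is symmetric and bounded by $\alpha$. It has rank $h$ and trace at most $\alpha^2\ell\eps^2$, and it satisfies the fourth-moment condition with constant three.

Reveal $M_i$ for $i<\ell$, and reveal $(\zeta_{iu})_u$ for $i\geq\ell$. Now change one bit of $\omega$. For $i<\ell$, this translates one standardized coefficient of $M_i$ by $\alpha/\sqrt\ell$, and the law of the record given $M_i$ is unchanged. For $i\geq\ell$, it changes the conditional mean by $\delta\psi_u$. The squared Hellinger distance between the enlarged data laws is at most
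\[
 C\ell\,(\alpha/\sqrt\ell)^2+CN_\ell\delta^2/h\leq C\alpha^2.
\]
Thus (A) holds, and the minimax risk over this submodel is at least $c\eps^2$.

We use this in two ways. For $\ell=n+1$ and $\eps^2=1/(n+1)$, we have $h=1$. The submodel lies in $\fP_1\cap\fP^{(a)}$ and gives the lower bound $c/n$.

For $\ell\leq n$, put $\nu=(1+N_\ell/\ell)^{1/(1+a)}$ and $\eps^2=\min\{\phi(N_\ell),\ell^{-1}\nu^{-a}\}$. Then $N_\ell\eps^2\leq\nu$, so $h\leq2^{d+1}\nu$. The trace is at most $\alpha^2\nu^{-a}\leq\Lambda h^{-a}$. The submodel lies in $\fP^{(a)}$ and gives the lower bound
\begin{equation}\label{eq:lowerA}
 c\min\{\phi(N_\ell),\ \ell^{-1}(1+N_\ell/\ell)^{-a/(1+a)}\}.
\end{equation}

\subsection{Unknown-loading submodel}\label{app:loading}
Fix $a>0$ and $\ell\leq n$, and put $\eps^2=\min\{\phi(N_\ell),\ell^{-1-a}\}$. Take $K=\lceil\eps^{-1/\beta}\rceil$, $\delta=\alpha^2\eps$, and $r=\lceil A_0\eps^{-2/(1+a)}\rceil\geq A_0\ell$, where $A_0$ is a large absolute constant. For loadings $\zeta_1,\ldots,\zeta_h\in[-1,1]^r$ and independent uniform sign vectors $Z_i\in\{-1,1\}^r$, define
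\[
 \widetilde U_i=\alpha\eps\sum_u\ip{Z_i}{\zeta_u}\psi_u,\qquad
 U_i=\widetilde U_i\,1\{\norm{\widetilde U_i}_\infty\leq\sqrt\alpha\},\qquad M_i=\mu_\omega+U_i.
\]

\paragraph{Membership in the class.}
We have $n\leq\ell+N_\ell\leq2\eps^{-2-\gamma}$. By Hoeffding's inequality, the probability that any of the $n$ effects is truncated is at most
\begin{equation}\label{eq:trunc}
 2nh\exp\left(-\frac1{2\alpha\eps^2r}\right)
 \leq C\eps^{-2-2\gamma}\exp\left(-\frac{\eps^{-2a/(1+a)}}{4A_0\alpha}\right)\leq10^{-3}.
\end{equation}
For small $\alpha$, the last inequality holds uniformly in $\eps\leq1$, because $a>0$.

By symmetry, $U_i$ is centered. Its rank is at most $r$, and its trace is at most $\alpha^2\eps^2r\leq\alpha^2(2A_0)^{1+a}r^{-a}\leq\Lambda r^{-a}$. For any $v$, the Rademacher sum $\ip{\widetilde U_i}v$ has fourth moment at most $3\sigma^4$, where $\sigma^2$ is its variance. Cauchy--Schwarz and \eqref{eq:trunc} give $\E\ip{U_i}v^2\geq(1-\sqrt{0.003})\sigma^2$. The fourth-moment condition therefore holds with constant four. Every choice of $\omega$ and of the loadings gives a member of $\fP^{(a)}$.

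\paragraph{Testing one bit.}
Draw the loadings independently from $p_*^{\otimes r}$, and let $P_\omega$ be the resulting mixture law of the data. The target does not depend on the loadings, so it suffices to verify (A) for these mixtures. Replace $M_i$ by the pointwise projection of $\mu_\omega+\widetilde U_i$ onto $\cI$. By \eqref{eq:trunc}, this changes each $P_\omega$ by at most $10^{-3}$ in total variation.

The smallest singular value of an $r\times(\ell-1)$ matrix of independent signs is at least $\sqrt r-C(\sqrt\ell+t)$ with probability at least $1-2e^{-t^2}$, for an absolute constant $C$ \citep[Theorem 4.6.1]{vershynin2018}. For large $A_0$, it is thus at least $\sqrt\ell$ with probability at least $0.9$. On this event there is a vector $y=y(Z_1,\ldots,Z_{\ell-1})$ with
\[
 \ip{Z_i}y=1\quad(i<\ell),\qquad\norm y\leq1.
\]
For $\ell=1$, take $y=0$. Condition on values of $Z_1,\ldots,Z_{\ell-1}$ in this event.

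To compare the two values of $\omega_u$, reveal the remaining $Z_i$, all loadings other than $\zeta_u$, and $\zeta'=\zeta_u+\alpha\omega_uy$. The two laws of the revealed variables differ by a translation of $\zeta'$ by $\alpha y$. Their total variation distance is at most $C\alpha$. Before projection, the coefficient of $\psi_u$ in unit $i$ is
\[
 \delta\omega_u+\alpha\eps\ip{Z_i}{\zeta_u}=\alpha\eps\ip{Z_i}{\zeta'}+\delta\omega_u(1-\ip{Z_i}y).
\]
Given the revealed variables, the first $\ell-1$ records therefore do not depend on $\omega_u$. Projection onto $\cI$ is $1$-Lipschitz, so the expected conditional Kullback--Leibler divergence of all records is at most
\[
 \frac{C\delta^2}h\sum_{i\geq\ell}m_i\,\E(1-\ip{Z_i}y)^2\leq\frac{2C\delta^2N_\ell}h\leq C\alpha^4.
\]
By Pinsker's inequality and the triangle inequality, neighbouring mixtures satisfy
\[
 \TV(P_\omega,P_{\omega'})\leq0.002+0.1+C\alpha\leq1/2.
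\]
Hence the minimax risk over $\fP^{(a)}$ is at least
\begin{equation}\label{eq:lowerB}
 c\min\{\phi(N_\ell),\ \ell^{-1-a}\}.
\end{equation}

\subsection{Completion of Theorem~\ref{thm:lower}}
Appendix~\ref{app:bump} gives the term $1/n$ for both classes. For $\fP_1$, Appendix~\ref{app:rare} gives each term of the maximum in \eqref{eq:rfr}. For $\fP^{(a)}$, the larger of \eqref{eq:lowerA} and \eqref{eq:lowerB} gives the $\ell$th term of the maximum in \eqref{eq:ra}. The constants do not depend on $\ell$, so maximizing over $\ell$ finishes the proof. \qed

\section{Comparison of the rates}
\subsection{Proof of Proposition~\ref{prop:linear}}
The union of the submodels in Appendix~\ref{app:bump}, with $\eps^2=\min\{\phi(N_\ell),1/\ell\}$ and $\ell\leq n+1$, has minimax risk at least $c\rho_0$. We transfer this bound by a convex-hull argument in the spirit of \citet{donoho1990}.

Fix a member $P$ of the union. Given the covariates, the first moments of the responses depend only on $\mu_0$. In all three families, their second moments are affine in the kernel $\E\{U(x)U(x')\}$. The risk of a linear estimator under $P$ is therefore the average, over $u$ drawn from the law of $U$, of its risk under $M=\mu_0\pm u$. Each of these two-point models lies in $\fP_\pm$, since $\norm u_\infty\leq\alpha$. This proves the first assertion.

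The bound in \citet[Theorem 4.1]{li2026} is valid under $P$, for an arbitrarily small optimization error. Apart from fixed constants, it depends on the model only through $f_0$ and $\tau^2$. The model $M=\mu_0\pm\tau$ lies in $\fP_\pm$ and has the same $f_0$ and $\tau^2$. This proves the second assertion.

Finally, let $t_\ell=\min\{\phi(N_\ell),1/\ell\}\leq1$. Since $\phi(\ell N_{\ell,j})\geq\phi(N_\ell)/\ell$, the $\ell$th minimum in \eqref{eq:rfr} lies between $t_\ell^2$ and $t_\ell$. This gives \eqref{eq:square}. \qed

\subsection{Proof of Corollary~\ref{cor:two}}
In \eqref{eq:rfr} and \eqref{eq:ra}, the terms with $\ell\leq J$ are at most $\phi(m_J)\leq1/n$. The terms with $\ell>3n/4$ are at most $1/\ell\leq2/n$. For $J<\ell\leq3n/4$, we have $N_\ell\asymp nm$, and the inner minimum in \eqref{eq:rfr} is attained at $j=n$. The $\ell$th terms are then comparable to the minima stated in the corollary, with $\ell$ in place of $J$. These expressions are nonincreasing in $\ell$, so their maxima occur at $\ell=J+1\asymp J$. \qed

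\end{document}
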